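# $k$-Markov Equivalence and the Sample Complexity of Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Two causal graphs are $k$-Markov equivalent if they agree on all d-separations with at most $k$ conditioning variables. This notion was introduced to describe what one family of tests can learn. We show that it also describes what *any* method can learn when dependencies may be weak.

Suppose each of $n$ variables has $q$ states, every cell of the joint table has probability at least $\delta$, and every d-connection carries conditional mutual information at least $\tau$. Take any question about the Markov equivalence class, and let $\kappa$ be the least $k$ for which the $k$-Markov class answers it. For fixed $n$, $\delta\le q^{-C(n)}$ and $\tau\le\delta^3$, we prove that the minimax sample complexity of the question is $\Theta(q^{(\kappa+2)/2}/\tau)$. Independence tests attain this rate, so constraint-based discovery is rate-optimal for every question. The same holds with latent confounders. We also show that, on large alphabets, the marginal tables on $k+2$ variables determine exactly the $k$-Markov class. Finally, we give graphs for which strong dependencies allow the barrier to be broken.

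## 1 Introduction

Most methods of causal inference need a causal graph, and the graph often has to be learned from observational data. Constraint-based algorithms do this by testing conditional independence (CI) [20]. With unlimited data they recover the Markov equivalence class. With limited data, the tests with large conditioning sets are the first to lose power.

One response is to use only small conditioning sets. Textor et al. [22] and Markham et al. [13] studied marginal independence, and Spirtes [19] showed that FCI remains sound when stopped early. Wienöbst and Liśkiewicz [25] described the graphs that fit all CI statements up to a given order. Kocaoglu [9] formalized $k$-Markov equivalence, characterized it through $k$-closure graphs, and proposed the $k$-PC algorithm. Lee et al. [11] extended this to other collections of conditioning sets.

These results describe the reach of certain tests. They leave open whether the data contain more. Score-based and continuous optimization methods [2, 27] do not run these tests, and might resolve features inside a $k$-Markov class long before tests of order $k+1$ become reliable.

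Existing sample complexity results do not decide this. Canonne et al. [1] and Seyfried et al. [18] study a single CI test, whose alternative need not be faithful to any prescribed larger graph. The closest work is by Gao, Wang and Aragam [5]. They prove that optimal CI tests give optimal learning of poly-forests, with sharp dependence on the number of nodes, and they leave general DAGs open. Liu and Chen [12] determine which marginal tables recover the whole Markov class under a known in-degree bound. For such global tasks, one hard family of graphs suffices. To say which *features* are learnable, we need lower bounds inside every $k$-Markov class.

In this paper we prove those lower bounds, for any fixed number of discrete variables with weak dependencies. Our main result, Theorem 4.2, gives the minimax sample complexity of every question about the graph. Up to constant factors in the sample size, the learnable object passes through the $0$-, $1$-, $2$-, … Markov classes, with nothing in between. Theorem 4.4 extends this to latent confounders.

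The proof uses the random-sign method of minimax testing [8, 15]. The new ingredient is a way to apply it in an arbitrary DAG while keeping every d-connection strong. We send a random key along disjoint paths of the moral graph, somewhat as in secure message transmission [4].

## 2 Background

Graphs are DAGs on a set $V$ of $n\ge2$ nodes. We write $Pa(x)$ for the parents of $x$ and $Fa(x)=Pa(x)\cup\{x\}$ for its family. The set $An(U)$ consists of $U$ and its ancestors. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line.

**Definition 2.1 (Statement).** A *statement* $t=(a,b\mid S)$ consists of distinct nodes $a,b$ and a set $S\subseteq V\setminus\{a,b\}$. Its *order* is $|S|$, and we always write $T=S\cup\{a,b\}$. It *holds* in $D$ if $S$ d-separates $a$ and $b$, and *fails* otherwise. We write $I_P(t)=I(X_a;X_b\mid X_S)$ for the conditional mutual information under $P$.

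**Definition 2.2 ($k$-Markov equivalence [9]).** We write $D_1\sim_kD_2$ if the same statements of order at most $k$ hold in both graphs. In particular, all DAGs are $(-1)$-Markov equivalent. The case $k=n-2$ is Markov equivalence.

**Definition 2.3 (Moral graph).** For a set $A=An(A)$, the undirected graph $H_A$ on $A$ joins two nodes if both belong to $Fa(x)$ for some $x\in A$.

**Proposition 2.4 ([10]).** *A statement $(a,b\mid S)$ holds if and only if $S$ separates $a$ from $b$ in $H_{An(T)}$.*

**Theorem 2.5 ([24]).** *The skeleton and the unshielded colliders of a DAG determine its Markov equivalence class.*

A distribution that factorizes over $D$ is *faithful* to $D$ if $I_P(t)>0$ whenever $t$ fails. Almost every choice of conditional probability tables gives a faithful distribution [14]. Uniform guarantees require a margin, known as strong faithfulness [26].

**Definition 2.6 (Model).** The class $\mathcal P(D)$ consists of the distributions $P$ on $[q]^V$ that factorize over $D$, give every cell probability at least $\delta$, and satisfy $I_P(t)\ge\tau$ for every $t$ that fails in $D$.

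The margin is assumed at *all* orders, which makes lower bounds harder to prove. Except in Section 5, we work in the *weak-dependence regime*
$$q\ge2,\qquad 0<\delta\le q^{-C_0},\qquad 0<\tau\le\delta^3,\tag{W}$$
where $C_0$ is a sufficiently large constant depending only on $n$.

## 3 Statistical Limits of Causal Discovery

**Definition 3.1 (Query and order).** A *query* is a nonconstant function $\varphi$ of the DAG that is constant on Markov equivalence classes. Its *order* $\kappa(\varphi)$ is the least $k\ge0$ such that $\varphi$ is constant on $k$-Markov classes.

**Definition 3.2 (Sample complexity).** $N(\varphi)$ is the least number of independent samples from which some estimator returns $\varphi(D)$ with probability at least $2/3$, for every $D$ and every $P\in\mathcal P(D)$.

A query may ask for an adjacency, an orientation in the essential graph, or the identifiability of an effect. It may also ask whether a proposed graph is Markov equivalent to the true one. That query has order at most $1$ if the proposed graph is a polytree, whatever its in-degrees. It has order $n-2$ if the proposed graph is complete.

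To see the difficulty in proving a lower bound, take the union of the paths $w\to s_i\to p_i\to v$ for $1\le i\le\kappa$. Adding $w\to v$ changes no statement of order below $\kappa$. We could hide this edge by letting $v$ depend on $(w,p_1,\dots,p_\kappa)$ through a table of random signs. However, $w$ and $v$ must also be dependent given $s_1,\dots,s_\kappa$, and averaging over the $p_i$ tends to erase the signs. We must keep the signs visible to every affected statement at once.

### 3.1 Graphs That Differ in One Edge

Let $D'$ be a DAG obtained from $D$ by adding an edge $w\to v$. Call a statement *new* if it holds in $D$ and fails in $D'$. There is always at least one. Parents, ancestors and moral graphs refer to $D$.

**Lemma 3.3.** *Let $t=(a,b\mid S)$ be new and let $A=An(T)$. Then $v\in A$, and the following hold after possibly exchanging $a$ and $b$.*

1. *The component $\Gamma$ of $a$ in $H_A-S$ is disjoint from $Fa(v)$.*
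2. *Some $r\in\Gamma$ has a directed path to $w$, possibly trivial, that meets $A$ only in $r$. We call it the relay path.*
3. *Put $B=An(\{r,v\})$. If $Z\subseteq B\setminus\{r,v\}$ separates $r$ from $v$ in $H_B$, then $(r,v\mid Z)$ is new. The set $Z_0=(S\cap B)\setminus\{v\}$ is such a separator.*

The next lemma reduces an arbitrary query to one edge. It is a form of the description of maximal graphs in [25]; see also [13] for $k=0$. We include a short proof.

**Lemma 3.4.** *Any two members of a $k$-Markov class are joined by a sequence of members in which consecutive graphs are Markov equivalent or differ by the addition or deletion of one edge.*

For the rest of this subsection and the next, assume $D\sim_{\kappa-1}D'$.

**Lemma 3.5.** *For each new $t$ there are $\kappa+2$ disjoint paths, called routes, that end in $T$ and start at $r$, at $v$, and at $\kappa$ parents of $v$. Each route follows a path in $H_B$ and then a directed path whose later nodes lie outside $B$. Either part may be trivial.*

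### 3.2 Hiding an Edge

Put $F=Fa(v)\cup\{w\}$, and let $M$ be the number of new statements. Unmarked norms are $L^2$ norms under the distribution being discussed.

**Lemma 3.6.** *For every $m\ge1$ there are a distribution $P^1$ that factorizes over $D$, with at most $m(2M)^n$ states per node, and $J=Mm^{\kappa+2}$ functions $h_j$ of $X_F$ with disjoint supports, such that*
$$\|h_j\|^2=M/J,\qquad |h_j|\le(Mm)^{n/2},\qquad \Big\|E\Big[\sum_j\sigma_jh_j\,\Big|\,X_T\Big]\Big\|\ge M^{-n}$$
*for every new $t$ and every $\sigma\in\{\pm1\}^J$.*

*Proof Sketch.* Each route carries one symbol of a key. A route may pass between two independent parents of a collider, where copying is impossible. We therefore use only the rare event that their symbols agree by chance. Both $X_F$ and $X_T$ can recognize this event, so its probability cancels in the last bound. See Section A.4. ∎

Write $K_x$ for the conditional probability table of $x$. Call a function $\xi(x_F)$ *centered* if $\sum_{x_v}K_v(x_v\mid x_{Pa(v)})\,\xi(x_F)=0$ identically. Then $P(1+\varepsilon\xi)$ factorizes over $D'$ for small $\varepsilon$.

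When $I_P(t)=0$, let $\Pi_t$ be the orthogonal projection onto the functions of $X_T$ that have conditional mean zero given $X_{S\cup\{a\}}$ and also given $X_{S\cup\{b\}}$. It measures the violation of $t$ caused by a perturbation.

**Lemma 3.7.** *There are a positive distribution $P^0$ on $\{0,1\}^V$, faithful to $D$, and a centered function $\eta$ such that $\Pi_t\eta\ne0$ for every new $t$.*

Multiplying $\eta$ by a random sign of the key hides it from every estimator, while every new statement stays violated.

**Theorem 3.8.** *Suppose $D'$ is obtained from $D$ by adding one edge and $D\sim_{\kappa-1}D'$. Under (W) there are $\tilde P\in\mathcal P(D)$ and a finite family $P_\sigma\in\mathcal P(D')$ such that, for uniform $\sigma$ and every $N$,*
$$\chi^2\big(E_\sigma P_\sigma^{\otimes N}\,\big\|\,\tilde P^{\otimes N}\big)\le\exp\big(CN^2\tau^2/q^{\kappa+2}\big)-1 .$$

### 3.3 Marginal Tables

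The same construction characterizes $k$-Markov equivalence without any margin assumption.

**Theorem 3.9.** *Let $q$ be sufficiently large in terms of $n$, and let $0\le k\le n-2$. Among positive faithful distributions on $[q]^V$, the marginals on $k+2$ variables determine a query $\varphi$ if and only if $\kappa(\varphi)\le k$.*

## 4 Learning at the Optimal Rate

The classical likelihood ratio test, centered by its degrees of freedom, matches the lower bound.

> **Algorithm 1.**
>
> **Input:** $N$ samples with empirical distribution $\hat P$, an integer $0\le k\le n-2$, and $\tau$.
>
> **Step 1:** Declare that a statement $t=(a,b\mid S)$ of order at most $k$ holds if and only if
> $$I_{\hat P}(t)-\frac{(q-1)^2q^{|S|}}{2N}\le\frac\tau4 .$$
>
> **Step 2:** Find a DAG that agrees with these decisions, for example by LOCI [25]. Fail if there is none.
>
> **Output:** Its $k$-Markov class.

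**Theorem 4.1.** *Under (W), if $N\tau\ge2q^{(k+2)/2}$, then all decisions in Step 1 are correct with probability at least $1-Cq^{(k+2)/2}/(N\tau)$.*

We can now state the main result.

**Theorem 4.2.** *Under (W), every query $\varphi$ satisfies*
$$c\,\frac{q^{(\kappa(\varphi)+2)/2}}{\tau}\;\le\;N(\varphi)\;\le\;C\,\frac{q^{(\kappa(\varphi)+2)/2}}{\tau}.$$

*Proof.* Put $\kappa=\kappa(\varphi)$. The upper bound is Theorem 4.1 with $k=\kappa$.

By the minimality of $\kappa$, the query is nonconstant on some $(\kappa-1)$-Markov class. By Lemma 3.4, this class contains graphs $D,D'$ that differ by one added edge and have $\varphi(D)\ne\varphi(D')$. If $N\le cq^{(\kappa+2)/2}/\tau$, the divergence in Theorem 3.8 is at most $1/4$. The total variation distance is at most $\frac12\sqrt{\chi^2}\le1/4$. Hence every estimator errs with probability at least $3/8$ under $\tilde P$ or under some $P_\sigma$. ∎

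The same two bounds show what is learnable at a given sample size, and hence which $k$ to use.

**Corollary 4.3.** *Fix $n$ and $0\le k\le n-2$. Let $q\to\infty$ under (W), with*
$$q^{(k+2)/2}\ll N\tau\ll q^{(k+3)/2}.$$
*Then Algorithm 1 recovers the $k$-Markov class with probability tending to one, uniformly over the model. For any query that this class does not determine, every estimator has worst-case error at least $1/2-o(1)$.*

Now allow DAGs on $V\cup L$, where $L$ is any finite set of latent nodes with arbitrary finite state spaces. Statements involve only $V$. The class $\mathcal P(D)$ consists of the margins on $V$ that satisfy the two numerical bounds of Definition 2.6. A query is a nonconstant function of the set of statements that hold, that is, a feature of the partial ancestral graph.

**Theorem 4.4.** *Theorems 3.9 and 4.2 remain true for DAGs with latent nodes.*

## 5 Discussion

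Our results are worst-case statements for fixed $n$. The constants deteriorate quickly with $n$, and the hard distributions are specially constructed. Additional assumptions, such as a known in-degree bound or a functional form, can make learning easier. Under (W), data are scarce relative to the strength of the dependencies, although the contingency tables are well filled. We do not determine the rates for sparse tables.

If the bound on cell probabilities is dropped, the lower bound still holds for $\tau\le q^{-3C_0}$. The tester of [18] then gives the upper bound $q^{7(\kappa+2)/8}/\tau$ up to logarithmic factors. So the order still determines the exponent of $q$ within a factor $7/4$.

Weak dependence, on the other hand, cannot be dropped from Theorem 3.8.

**Proposition 5.1.** *For every $\kappa\ge1$ there are DAGs $D\sim_{\kappa-1}D'$ on $3\kappa+2$ nodes, differing in one edge, with the following property. For all $q\ge2$, $\delta\ge0$ and $0<\tau\le1$, the classes $\mathcal P(D)$ and $\mathcal P(D')$ can be distinguished with probability $2/3$ from $Cq^{10}\tau^{-4}\log^4(q/\tau)$ samples.*

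The exponent $10$ does not depend on $\kappa$. Thus Theorem 3.8 needs $\tau$ to be polynomially small in $q$, with an exponent that grows with $n$.

## 6 Conclusion

We determined the minimax sample complexity of every question about a discrete causal graph, for fixed $n$ in the weak-dependence regime, with or without latent confounders. Up to constants, it depends on the question only through the least $k$ whose $k$-Markov class answers it. In this regime, restricting causal discovery to the conditioning sets that the sample can support gives up no feature that another method could guarantee.

# Appendix

## A Proofs

We use the facts that d-separation implies conditional independence [16], and that an active walk yields an active path. We also need five elementary formulas.

For a set function $f$, write
$$\partial_tf(U)=f(T)-f(S\cup\{a\})-f(S\cup\{b\})+f(S).$$
For positive $P$, put $\ell_t=\partial_t\log P_U$. Expanding the logarithms gives, for any $P'$,
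$$I_{P'}(t)=E_{P'}\ell_t+\partial_t\,\mathrm{KL}(P'_U\|P_U).\tag1$$
Since $|(1+u)\log(1+u)-u-u^2/2|\le|u|^3/2$ for $u\ge-1$, any distribution $P(1+u)$ satisfies
$$\big|\mathrm{KL}(P(1+u)\|P)-\tfrac12E_Pu^2\big|\le\tfrac12E_P|u|^3.\tag2$$

Put $\Delta_t(P,\xi)=\partial_t\|E_P[\xi\mid X_U]\|^2$. If $I_P(t)=0$, then $\Pi_t=\partial_tE[\,\cdot\mid X_U]$, so $\Delta_t(P,\xi)=\|\Pi_t\xi\|^2$. If moreover $E\xi=0$, $|\xi|\le R$ and $0\le\varepsilon R\le1$, then (1) and (2) give
$$\big|I_{P(1+\varepsilon\xi)}(t)-\tfrac12\varepsilon^2\Delta_t(P,\xi)\big|\le2\varepsilon^3R^3.\tag3$$

On the convex cone $|\mu|\le Rp$, the partial derivatives of $\mu^2/p$ are bounded by $2R$ and $R^2$. Hence, for any $P,P'$ and $|\xi|,|\xi'|\le R$,
$$|\Delta_t(P,\xi)-\Delta_t(P',\xi')|\le8R\|P\xi-P'\xi'\|_1+4R^2\|P-P'\|_1.\tag4$$
Finally, continuity of entropy [3, Theorem 17.3.3] gives
$$|I_P(t)-I_{P'}(t)|\le4\theta\log(q^n/\theta)\quad\text{if }\|P_T-P'_T\|_1\le\theta\le\tfrac12.\tag5$$

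### A.1 Proof of Lemma 3.3

If $v\notin A$, then the ancestors of $T$ induce the same subgraph in $D$ and $D'$, and $t$ is not new. So $v\in A$, and the set of ancestors of $T$ in $D'$ is $A\cup An(w)$. Let $H'$ be its moral graph in $D'$.

Let $W$ be the set of nodes of $A$ that have a directed path to $w$ meeting $A$ only in its first node. An edge of $H'$ that is not in $H_A$ lies in $Fa(v)\cup\{w\}$ or in the family of a node of $An(w)\setminus A$. Descendants of nodes outside $A$ lie outside $A$. So any endpoint of such an edge that belongs to $A$ lies in $W\cup Fa(v)$.

The nodes $a,b$ are connected in $H'-S$ but not in $H_A-S$. Thus both of their components in $H_A-S$ meet $W\cup Fa(v)$. The clique $Fa(v)$ meets at most one of them. We may therefore assume that it misses $\Gamma$, and choose $r\in\Gamma\cap W$. This proves parts 1 and 2.

We have $B\subseteq A$, so $H_B$ is a subgraph of $H_A$. Since $D'$ is acyclic, $v$ is not an ancestor of $r$. Hence $v$ has no child in $B$, and its neighbors in $H_B$ are its parents. By part 1, every path from $r$ to $v$ in $H_B$ has an interior node in $S$. So $Z_0$ is a separator.

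For any separator $Z$, the statement $(r,v\mid Z)$ holds in $D$ by Proposition 2.4. It fails in $D'$, because the relay path followed by $w\to v$ is directed and avoids $Z$. ∎

### A.2 Proof of Lemma 3.4

Call a member *saturated* if no edge can be added to it within the class. Adding edges leads from any member to a saturated one. It therefore suffices to show that saturated members are Markov equivalent.

For $w\ne v$, write $w\preceq v$ if the following is true. Whenever $(x,v\mid Z)$ holds with $|Z|\le k$ and $w\notin Z$, we have $x\ne w$ and $(x,w\mid Z)$ holds. This relation depends only on the class. If some member contains $w\to v$, then $w\preceq v$, because an active path to $w$ extends along this edge.

*Skeleton.* Suppose $w\preceq v$, but $w,v$ are nonadjacent in a saturated $D$.

- If $v\notin An(w)$, adding $w\to v$ creates a new statement of order at most $k$. By Lemma 3.3, $(r,v\mid Z_0)$ holds, $|Z_0|\le k$, and the relay path avoids $Z_0$. So either $r=w$ or $(r,w\mid Z_0)$ fails.
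- If $v\in An(w)$, add $v\to w$ instead and apply Lemma 3.3 with the roles exchanged. Both endpoints lie in $A$, so the relay path is trivial. Hence $(v,w\mid Z_0)$ holds with $|Z_0|\le k$.

Both cases contradict $w\preceq v$. So all saturated members have the same skeleton, given by the pairs with $w\preceq v$ or $v\preceq w$.

*Colliders.* Suppose $a\to y\leftarrow b$ is an unshielded collider in a saturated $D_1$, but is not a collider in a saturated $D_2$. We may assume $y\to b$ in $D_2$. Then $a\preceq y$ and $y\preceq b$.

Let $(x,b\mid Z)$ hold with $|Z|\le k$ and $a\notin Z$. If $y\notin Z$, the two relations show that $x\ne a$ and that $(x,a\mid Z)$ holds. If $y\in Z$, the same is true, because in $D_1$ an active path to $a$ extends along $a\to y\leftarrow b$. So $a\preceq b$, contradicting nonadjacency. Theorem 2.5 completes the proof. ∎

### A.3 Proof of Lemma 3.5

*Routes from the parents.* We use the usual relation between d-separators and cuts in the moral graph [23]. New statements have order at least $\kappa$. By Lemma 3.3, every separator of the nonadjacent nodes $r,v$ in $H_B$ has size at least $\kappa$. Menger's theorem gives $\kappa$ internally disjoint paths between them, and each has an interior node in $S$.

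On each path, start at the parent of $v$ and stop at the first node of $S$. These routes lie in $B\setminus\{r,v\}$. They avoid $\Gamma$, because their nodes outside $S$ are connected in $H_A-S$ to a parent of $v$.

*Route from $v$.* Follow a directed path from $v$ until it first meets $T$. It avoids $\Gamma$ for the same reason. Apart from $v$ it lies outside $B$, so it avoids the previous routes.

*Route from $r$.* Take a path from $r$ to $a$ in $\Gamma$. If all its edges lie in $H_B$, use it. Otherwise, let its first edge outside $H_B$ start at $x\in B$. This edge lies in $Fa(y)$ for some $y\in A\setminus B$, so $x\to y$. Follow the path to $x$, pass to $y$, and follow a directed path until it first meets $T$.

All nodes of this route lie in $\Gamma$, except possibly a last node $s\in S\setminus B$. Only the route from $v$ could also contain $s$. In that case the predecessors of $s$ on the two routes would be parents of $s$ outside $S$, one in $\Gamma$ and one not. This is impossible, since they are adjacent in $H_A$. ∎

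### A.4 Proof of Lemma 3.6

For each new $t$, fix $A$, $r$, $B$, the relay path and the routes. Assign each edge in the $H_B$ part of a route to a node of $B$ whose family contains that edge.

Every node $x$ independently draws a uniform *tag* from the $M$ new statements. A node with tag $t$ produces a *value* in $[m]$ and a *check bit* as follows.

- If $x$ lies outside $B$ and on a route or on the relay path, it copies the value of its predecessor there. Otherwise it draws a fresh uniform value.
- Its check passes if every edge assigned to it has equal values at its two ends.

The copying rules do not conflict. The routes are disjoint and lie in $A$, while the relay path meets $A$ only in $r$.

The state $X_x$ consists of the value of $x$ and the tags and check bits of all nodes of $An(x)$. It can be computed from the parents' states and private randomness. Inconsistent parent states have probability zero and are handled by any fixed rule. This defines $P^1$.

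Let $\mathcal E_t$ be the event that all tags on $An(\{v,w\})$ equal $t$ and all checks on $B$ pass. Define $\mathcal G_t$ in the same way with $A$ in place of $An(\{v,w\})$. Both node sets contain $B$. So $\mathcal E_t$ can be read from $X_F$, and $\mathcal G_t$ from $X_T$. For $t'\ne t$, the tag of $v$ shows that $\mathcal E_{t'}$ is disjoint from both.

Given that the tags on $B$ equal $t$, the values on $B$ are independent and uniform. The checks impose equalities along disjoint paths. They all pass with probability $p_t\ge m^{-n}$, and the values at the starts of the routes then remain independent and uniform. Tags outside $B$ are independent of the states in $B$. Therefore
$$P^1(\mathcal E_t)\le p_t,\qquad P^1(\mathcal G_t)\le p_t,\qquad P^1(\mathcal E_t\cap\mathcal G_t)\ge M^{-n}p_t.$$

Let the *key* $Y_t$ list the values at the starts of the routes, with the value of $w$ in place of that of $r$. It is a function of $X_F$. On $\mathcal E_t$ the relay path copies the value of $r$ to $w$, so $Y_t$ is uniform on $[m]^{\kappa+2}$ given $\mathcal E_t$. Let $Y_t'$ list the values at the ends of the routes. It is a function of $X_T$, and $Y_t'=Y_t$ on $\mathcal E_t\cap\mathcal G_t$.

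For $j=(t,y)$, define
$$h_j=\mathbf 1\{\mathcal E_t,\ Y_t=y\}\big/\sqrt{P^1(\mathcal E_t)}.$$
These functions have disjoint supports and the stated norms and bounds. Put $h_\sigma=\sum_j\sigma_jh_j$ and $g=\mathbf 1\{\mathcal G_t\}\,\sigma_{(t,Y_t')}$. Since $g$ is a function of $X_T$,
$$\|E[h_\sigma\mid X_T]\|\ge\frac{E[h_\sigma g]}{\|g\|}=\frac{P^1(\mathcal E_t\cap\mathcal G_t)}{\sqrt{P^1(\mathcal E_t)P^1(\mathcal G_t)}}\ge M^{-n}.\qquad∎$$

### A.5 Proof of Lemma 3.7

First fix one new $t$ and allow zero probabilities. We use the subgraph from the standard proof that d-separation is complete [6, 14].

In $D'$, take an active path from $a$ to $b$ with the fewest colliders. From each collider take a shortest directed path to $S$, and call the ends $s_1,\dots,s_j$ in order. These directed paths are disjoint and meet the active path only at their starts, since a shortcut through any other intersection would give an active path with fewer colliders. Let $G$ be the union of all these paths. It contains $w\to v$, because $t$ holds in $D$.

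Let all nodes without a parent in $G$ be independent fair bits. Let every other node be the sum modulo $2$ of its parents in $G$, except that $v$ uses a fresh fair bit $\beta$ in place of $X_w$. This distribution factorizes over $D$.

Each of the $j+1$ sources of $G$ feeds two consecutive entries of $(X_a,X_{s_1},\dots,X_{s_j},X_b)$. If $\beta$ were equal to $X_w$, this vector would be uniform on the vectors of even weight. The bit $\beta+X_w$ is fair, is independent of the sources, and is added to exactly one entry. Hence $X_T$ is uniform, and
$$\eta:=(-1)^{\beta+X_w}=(-1)^{X_a+X_b+\sum_iX_{s_i}}.$$
So $\Pi_t\eta=\eta$. Also, $\beta+X_w$ is the sum of $X_v$ and its parents in $G$, and $K_v$ is uniform. Thus $\eta$ is a centered function of $X_F$, with $\Delta_t=1$.

Now let the binary tables and a function $f(x_F)$ vary, and put $\eta=f-\sum_{x_v}K_vf$. The quantity $\Delta_t$ is a rational function of these parameters on the set of positive tables. By (4) it is continuous up to the boundary, where it takes the value $1$. Hence it is nonzero almost everywhere. Almost every parameter choice is therefore faithful and works for all new $t$ at once. ∎

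### A.6 Proof of Theorem 3.8

*Product.* Let $m=\lfloor q/(2(2M)^n)\rfloor$. If $m\ge1$, take $P=P^0\otimes P^1$ and $\xi_j=\eta h_j$. If $m=0$, take $P=P^0$, $J=1$ and $\xi_1=\eta$. In both cases $J\ge cq^{\kappa+2}$.

Embed the states in $[q]$. Extend the tables arbitrarily to unused parent states, and set $\xi_j=0$ when a coordinate in $F$ is unused. The functions $\xi_j$ are centered and have disjoint supports. They satisfy $\|\xi_j\|^2\le C/J$ and $|\xi_j|\le R:=q^C$. With $\xi_\sigma=\sum_j\sigma_j\xi_j$, we claim that
$$\Delta_t(P,\xi_\sigma)\ge c\ \text{ for new }t,\qquad I_P(t)\ge c\ \text{ for }t\text{ failing in }D.\tag6$$

For $m=0$ this is Lemma 3.7. For $m\ge1$, the second bound follows from $I_P(t)\ge I_{P^0}(t)$. For the first, put $g=(\Pi_t\eta)\,E[h_\sigma\mid X_T]$, with each factor computed in its own component. By independence of the components, $g$ lies in the range of $\Pi_t$ and $E[\xi_\sigma g]=\|g\|^2$. Hence
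$$\|\Pi_t\xi_\sigma\|\ge\|g\|\ge M^{-n}\|\Pi_t\eta\|.$$
There are finitely many pairs $D,D'$, so the constants depend only on $n$.

*Positivity.* Let $\lambda=q^{-C_1}$ and define
$$\tilde K_x=(1-\lambda)K_x+\lambda/q,\qquad\tilde P=\prod_x\tilde K_x,\qquad\rho_x=(1-\lambda)K_x/\tilde K_x,\qquad\tilde\xi_j=\rho_v\xi_j.$$
The functions $\tilde\xi_j$ are centered for $\tilde K_v$, have disjoint supports, and satisfy $|\tilde\xi_j|\le|\xi_j|$. Every cell of $\tilde P$ has probability at least $(\lambda/q)^n$. Since $(1-\lambda)^nP\le\rho_v\tilde P\le\tilde P$,
$$\|\tilde P-P\|_1\le2n\lambda,\qquad\|\tilde P\tilde\xi_\sigma-P\xi_\sigma\|_1\le2n\lambda R.$$
Choose $C_1$ large. By (4) and (5), the bounds (6) hold for $\tilde P$ and $\tilde\xi_\sigma$ with a smaller $c$. Also, $\|\tilde\xi_j\|^2\le C/J$ under $\tilde P$.

*Perturbation.* Put $P_\sigma=\tilde P(1+\varepsilon\tilde\xi_\sigma)$ with $\varepsilon^2=4\tau/c$, where $c$ is this last constant. For $C_0$ large, (W) makes $\varepsilon R^3$ smaller than any prescribed negative power of $q$. Then $P_\sigma$ factorizes over $D'$, and its cells have probability at least $(\lambda/q)^n/2\ge\delta$.

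For new $t$, (3) gives $I_{P_\sigma}(t)\ge2\tau-2\varepsilon^3R^3\ge\tau$. For $t$ failing in $D$, (5) gives $I_{P_\sigma}(t)\ge c/2\ge\tau$. Thus $\tilde P\in\mathcal P(D)$ and $P_\sigma\in\mathcal P(D')$.

*Divergence.* Let $\sigma,\sigma'$ be independent uniform sign vectors. Since the supports are disjoint,
$$1+\chi^2=E_{\sigma,\sigma'}\Big(1+\varepsilon^2\sum_j\sigma_j\sigma'_j\|\tilde\xi_j\|^2\Big)^N\le\prod_j\cosh\big(N\varepsilon^2\|\tilde\xi_j\|^2\big)\le\exp(CN^2\tau^2/J).$$
The bound $J\ge cq^{\kappa+2}$ completes the proof. ∎

### A.7 Proof of Theorem 3.9

Under faithfulness, the marginals on $k+2$ variables decide all statements of order at most $k$. This gives one direction.

Suppose $\kappa=\kappa(\varphi)>k$. Lemma 3.4 gives graphs $D\sim_{\kappa-1}D'$ that differ by one added edge and have different values of $\varphi$. Use $\tilde P$ and $\tilde\xi_\sigma$ from Section A.6, now with $\sigma\in\mathbb R^J$.

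For new $t$, the quadratic form $\sigma\mapsto\|\Pi_t\tilde\xi_\sigma\|^2$ is positive semidefinite. Its trace is its average over sign vectors, which is at least $c$. Its eigenvalues are at most $\max_j\|\tilde\xi_j\|^2\le C/J$. So its rank is at least $cq^{\kappa+2}$.

The vectors $\sigma$ for which all marginals of $\tilde P\tilde\xi_\sigma$ on $\kappa+1$ variables vanish form a subspace of codimension at most $2^nq^{\kappa+1}$. For large $q$, none of the quadratic forms vanishes identically on this subspace. Choose $\sigma$ in it at which they are all positive.

For small $\varepsilon>0$, (3) and (5) show that $\tilde P(1+\varepsilon\tilde\xi_\sigma)$ is positive and faithful to $D'$. Since $k+2\le\kappa+1$, it has the same marginals on $k+2$ variables as $\tilde P$, which is faithful to $D$. ∎

### A.8 Proof of Theorem 4.1

Put $d=q^{k+2}\le1/\delta$, and note that $N\delta\ge N\tau\ge1$. For $|U|\le k+2$, let $u=\hat P_U/P_U-1$ and $\chi_U^2=E_Pu^2$.

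Pearson's statistic $N\chi_U^2$, on $e=q^{|U|}$ cells with probabilities $p_i$, has mean $e-1$. Its variance is [7]
$$2(e-1)+\frac1N\Big(\sum_ip_i^{-1}-e^2-2e+2\Big)\le3d.$$
So $|\chi_U^2-(e-1)/N|\le\tau/20$, except with probability $1200d/(N\tau)^2$.

On this event $\chi_U^2\le\tau\sqrt d\le\tau\delta^{-1/2}$. Since $\max|u|\le(\chi_U^2/\delta)^{1/2}$, the error in (2) is at most
$$\tfrac12\tau^{3/2}\delta^{-5/4}\le\tfrac12\tau\delta^{1/4}\le\tau/40.$$
Hence $\mathrm{KL}(\hat P_U\|P_U)$ is within $\tau/20$ of $(e-1)/(2N)$. Apply this to the four sets in (1). The statistic in Step 1 is then within $\tau/5$ of $E_{\hat P}\ell_t$.

If $t$ holds, then $\ell_t=0$ and the decision is correct.

Otherwise $I=I_P(t)\ge\tau$. Put $\psi(x)=x-1+\exp(-x)\ge0$. Since $E_P\exp(-\ell_t)=1$, we have $I=E_P\psi(\ell_t)$. In particular, $\max\ell_t\le1+I/\delta$. The inequality $x^2\le(2+\max(x,0))\psi(x)$ now gives $E_P\ell_t^2\le(3+I/\delta)I$.

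By Chebyshev's inequality, $E_{\hat P}\ell_t\ge I/2$ except with probability $12/(N\tau)+4/(N\delta)\le16/(N\tau)$. The statistic is then at least $\tau/2-\tau/5>\tau/4$. A union bound over the statements finishes the proof. ∎

### A.9 Proof of Theorem 4.4

The upper bounds use only the observed distribution and are unchanged. For the lower bounds, put $\kappa=\kappa(\varphi)$. Only finitely many sets of statements can occur, so we fix one representative graph for each. All graphs below then have size bounded in terms of $n$.

*Steps.* Following [9], call two observed nodes *covered* if no set of fewer than $\kappa$ observed nodes d-separates them. For a covered, nonadjacent pair, perform one of two steps.

- If one node, say $w$, is an ancestor of the other node $v$, add $w\to v$.
- Otherwise, add a new latent parent of both nodes $w,v$.

Let $t$ be new for such a step. Put $r=w$ and $B=An(\{w,v\})$. We claim that $B\subseteq A$, that $\Gamma$ misses $Fa(v)$, that $w\in\Gamma\cup S$, and that $(S\cap B)\setminus\{w,v\}$ separates $w$ from $v$ in $H_B$.

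For an edge step, this is Lemma 3.3, whose relay path is trivial. For a confounder step, the new moral path must pass through the new node. Its only possible neighbors are the cliques $Fa(w)$ and $Fa(v)$. So $w,v\in A$, and we may assume that $Fa(w)\setminus S$ and $Fa(v)\setminus S$ lie in the components of $a$ and $b$, respectively. Neither $w$ nor $v$ has a child in $B$. The interior of any path between them in $H_B$ therefore joins $Pa(w)$ to $Pa(v)$, and must meet $S$. This proves the claim.

Since the pair is covered, $|S|\ge\kappa$. Thus each step preserves the $(\kappa-1)$-Markov class.

*Reduction to one step.* After treating every covered pair, the pairs that no observed set separates are exactly the covered ones. They form the skeleton of the maximal ancestral graph (MAG) on $V$, which has the same separations among observed nodes [17].

Two MAGs are Markov equivalent if they have the same skeleton, the same unshielded colliders, and the same collider status on paths that are discriminating in both [21]. In the last two cases, the node in question is a collider exactly when it lies outside a set separating the endpoints. Any one separating set decides this.

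If we start from two $(\kappa-1)$-Markov equivalent graphs, the resulting MAGs have the same skeleton and a common separator for every nonadjacent pair. They are therefore Markov equivalent; compare [19]. Starting from representatives with different values of $\varphi$, we find a step $D,D'$ that changes $\varphi$.

*Routes and key.* Give observed nodes capacity $1$ and latent nodes capacity $\kappa$. Every cut between $w$ and $v$ in $H_B$ has capacity at least $\kappa$. The max-flow min-cut theorem gives $\kappa$ paths whose interiors share only latent nodes.

Section A.3 now applies, with a trivial route from $w$ if $w\in S$. In Section A.4, give each latent node a separate value for each route. Observed nodes still have at most $Cm$ states, and latent nodes have at most $Cm^C$.

For an edge step, Sections A.5–A.7 now apply. We smooth only the tables of observed nodes, and note that discarding latent values cannot increase the divergence.

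*Confounder steps.* Take $F=Fa(w)\cup Fa(v)$, and require perturbations to be centered in both $x_w$ and $x_v$. The two centering operations commute, since neither node is a parent of the other.

In Section A.5, the new latent node is a source of $G$ with children $w$ and $v$. Replace its bit by independent fair bits $\beta$ at $w$ and $\beta'$ at $v$. Then $\eta=(-1)^{\beta+\beta'}$ is centered in both variables and equals the same parity as before. The genericity argument is unchanged. In Section A.6, put $\tilde\xi_j=\rho_w\rho_v\xi_j$.

It remains to realize $\tilde P(1+\varepsilon\tilde\xi_\sigma)$ in $D'$. Expand $\tilde\xi_\sigma$ in the indicators of the $d\le q^C$ configurations of $Fa(w)$, and apply both centering operations. This gives
$$\tilde\xi_\sigma=\sum_{i=1}^df_i(x_{Fa(w)})\,g_i(x_{Fa(v)}),$$
where $f_i$ is centered in $x_w$, $g_i$ is centered in $x_v$, $|f_i|\le1$ and $|g_i|\le2\max|\tilde\xi_\sigma|$.

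Let the new node take a uniform value $(i,s)\in[d]\times\{\pm1\}$. Use the tables
$$\tilde K_w(1+sf_i)\qquad\text{and}\qquad\tilde K_v(1+s\varepsilon d\,g_i).$$
They are valid once $2\varepsilon d\max|\tilde\xi_\sigma|\le1$. This holds in Section A.6 for large $C_0$, and in Section A.7 for small $\varepsilon$. Averaging their product over $(i,s)$ gives $\tilde K_w\tilde K_v(1+\varepsilon\tilde\xi_\sigma)$, as required. ∎

### A.10 Proof of Proposition 5.1

Let $D$ have the edges
$$w\to s_i\to z_i\leftarrow u_i\to v\quad(1\le i\le\kappa),\qquad z_1\to z_2\to\dots\to z_\kappa\to v,$$
and let $D'$ add $w\to v$. The node $w$ is an ancestor of $v$, and the moral graph contains the $\kappa$ internally disjoint paths $w-s_i-u_i-v$. By Lemma 3.3, $D\sim_{\kappa-1}D'$.

The statement $t=(w,v\mid s_1,\dots,s_\kappa)$ is new. By (5), it suffices to estimate $P_T$ within $\theta=c\tau/\log(q/\tau)$ in $\ell_1$.

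Below, $w,v,z$ denote values of $X_w,X_v,X_{z_\kappa}$, and $s,u$ denote the corresponding vectors of values. Suppose first that the law $Q$ of all variables other than $X_v$ is known. Estimate $P(w,s,v)$ by averaging
$$\mathbf 1\{X_w=w,\ X_v=v\}\,Q(s\mid X_w,X_u,X_{z_\kappa})$$
over $N_1$ samples. This is unbiased under both graphs, because $X_v$ is independent of $X_s$ given $(X_w,X_u,X_{z_\kappa})$.

Apply the Cauchy–Schwarz inequality with weights $Q(w,s)/q$, omitting cells of probability zero. The mean squared $\ell_1$ error is at most
$$\frac q{N_1}\sum_{w,s,u,z}Q(s\mid w,u,z)\,Q(u,z\mid w,s)\le\frac q{N_1}\sum_{w,u,z}Q(u)=\frac{q^3}{N_1}.$$
Here we used that $X_u$ is independent of $(X_w,X_s)$. So $N_1=Cq^3/\theta^2$ samples give error at most $\theta/2$ with probability $9/10$.

Every node other than $v$ has at most three parents. Estimate the tables of these nodes by conditional frequencies from $N_0$ further samples, and let $\hat Q$ be their product. Replacing one table at a time bounds $\|\hat Q-Q\|_1$ by twice the sum of the $\ell_1$ errors of the empirical family marginals. Thus $E\|\hat Q-Q\|_1\le2n\sqrt{q^4/N_0}$.

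With $N_0=Cq^4N_1^2$, we have $\|\hat Q-Q\|_1\le1/(10N_1)\le\theta/2$ with probability $9/10$. On this event, the $N_1$ fresh samples are within total variation distance $1/10$ of samples from $\hat QK_v$. The preceding analysis applies to that distribution, with $\hat Q$ known. So the estimator has error at most $\theta$ with probability at least $7/10$, and it uses $Cq^{10}/\theta^4$ samples in total. ∎
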